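\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\A{{\bm A}}\def\B{{\bm B}}\def\C{{\bm C}}\def\F{{\bm F}}
\def\G{{\bm G}}\def\bH{{\bm H}}\def\I{{\bm I}}\def\J{{\bm J}}
\def\K{{\bm K}}\def\M{{\bm M}}\def\N{{\bm N}}\def\bP{{\bm P}}
\def\R{{\bm R}}\def\W{{\bm W}}\def\X{{\bm X}}\def\Z{{\bm Z}}
\def\w{{\bm w}}\def\x{{\bm x}}\def\y{{\bm y}}\def\bb{{\bm b}}
\def\zero{{\bm 0}}
\def\bbe{{\bm\beta}}\def\bta{{\bm\eta}}\def\bth{{\bm\theta}}
\def\bep{{\bm\varepsilon}}
\def\bSi{{\bm\Sigma}}\def\bLa{{\bm\Lambda}}\def\bGa{{\bm\Gamma}}
\def\Xt{{\widetilde\X}}\def\Zt{{\widetilde\Z}}\def\Rt{{\widetilde\R}}
\def\yt{{\tilde\y}}
\def\bbeh{{\widehat\bbe}}\def\bbet{{\widetilde\bbe}}\def\btat{{\widetilde\bta}}
\def\si{\sigma}\def\sih{{\hat\sigma}}\def\sit{{\tilde\sigma}}
\def\la{\lambda}\def\de{\delta}\def\ga{\gamma}\def\ka{\kappa}\def\om{\omega}
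\def\Nc{{\cal N}}\def\tr{{\rm tr}}\def\diag{{\rm diag}}\def\cAI{{\rm cAI}}

\title{A short proof of the bias bounds for estimating conditional Akaike information under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the criterion of \citet{KSK18} for choosing fixed effects in a linear mixed model under covariate shift.
Their main theorem says that it estimates the conditional Akaike information with bias $O(n^{-1})$, whether or not the candidate model contains the true one.
We give a direct proof.
The correction terms largely cancel, leaving a quadratic polynomial in two bounded statistics, and integration by parts turns the risk into the expectation of almost the same polynomial.
No stochastic expansion is needed.
The argument also gives their approximation of the risk and their theorem on the bootstrap criterion, with bounds that are uniform in the unknown parameters.
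\end{abstract}

\section{Introduction}
\label{sec:int}

A linear mixed model is often fitted in order to predict quantities attached to particular clusters, such as the means of small areas.
The conditional Akaike information (cAI) of \citet{VB05} measures the risk of such predictions, and an estimator of it can be used to select explanatory variables.

Estimating an Akaike-type risk is harder when the candidate model omits relevant variables, because the residual sum of squares then has a noncentral distribution.
For ordinary regression, this case was studied by \citet{HT91}, \citet{FS97}, \citet{Res99} and, recently, \citet{WY25}.
\citet{KK14} treated the cAI in linear mixed models.
\citet{KSK18}, hereafter KSK, went on to allow covariate shift, in which the covariates at which one predicts need not be those of the sample.
Their main result (their Theorem 2) is that an explicit criterion $\widehat{\cAI}$ has bias $O(n^{-1})$ for every candidate model.
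It is preceded by an approximation of the cAI (Theorem 1) and followed by a bootstrap refinement (Theorem 3).

The proof of KSK, which is the only one we know, treats the terms one at a time.
It expands the cAI and then the expectation of each estimated term.
This uses the moment expansions in Appendices B--D of \citet{KK14}, a second-order Taylor expansion of a plug-in estimator and, for the bootstrap, expansions of one further order.

We instead add the terms before taking any expectation.
Their sum is, up to a pointwise bounded error, a quadratic polynomial in two statistics.
We then remove the unknown parameters from the exact cAI by the normal identity of \citet{Ste81} and the chi-squared identity of \citet{EM76}.
The main theorem follows by subtraction, without passing through Theorem 1.
Every probabilistic remainder is controlled by the first three inverse moments of a central chi-squared variable.

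Both identities are classical tools of risk estimation.
Stein's identity was applied to the conditional AIC by \citet{LWZ08} and \citet{GK10}, and its relation to the AIC is discussed by \citet{BCFSW14}.
The criteria and the orders of their biases are due to KSK.
What we add is the shorter argument, together with the uniform bounds and the leading bias term that come out of it.

Section \ref{sec:setup} fixes the models.
Section \ref{sec:criteria} states the three theorems, numbered as in KSK, and derives the main one from two lemmas.
Section \ref{sec:ex} checks the design conditions for small area estimation, and Section \ref{sec:dis} closes with some remarks.
The remaining proofs are in the Appendix.

\section{The variable selection problem}
\label{sec:setup}

\subsection{The class of candidate models}

Let $\X$ be an $n\times p_\om$ matrix of rank $p_\om$, with columns indexed by $\om=\{1,\dots,p_\om\}$.
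A candidate model is a subset $j\subseteq\om$, and $\X(j)$ is the corresponding submatrix.
We call $j$ overspecified if the true coefficient vector $\bbe_*$ vanishes outside $j$, and underspecified otherwise.
We fix $j$ and write
$$
p=\#(j),\qquad d=p_\om-p,\qquad \nu=n-p_\om,\qquad k=n-p=d+\nu .
$$
Throughout, $\nu\ge7$.
In our statements and proofs, $O(a)$ denotes a quantity, random or not, whose absolute value is at most $a$ times a constant depending only on $p_\om$.

\subsection{Models for the observed data and for prediction}

The observed $n$-vector and the $m$-vector to be predicted are
$$
\y=\X\bbe_*+\Z\bb+\bep,\qquad \yt=\Xt\bbe_*+\Zt\bb+\tilde\bep,
$$
where $\bb$, $\bep$ and $\tilde\bep$ are independent centered normal vectors with covariance matrices $\si_*^2\G$, $\si_*^2\R$ and $\si_*^2\Rt$.
As in KSK, the design matrices and the positive definite matrices $\G$, $\R$ and $\Rt$ are known, and $\bta_*=(\bbe_*^\top,\si_*^2)^\top$ is unknown.
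With $\bSi=\Z\G\Z^\top+\R$ and $\M_j=\X(j)^\top\bSi^{-1}\X(j)$, model $j$ is fitted by
\begin{gather*}
\bbeh_j=\M_j^{-1}\X(j)^\top\bSi^{-1}\y,\qquad
\hat\bb_j=\G\Z^\top\bSi^{-1}(\y-\X(j)\bbeh_j),\\
\sih_j^2=(\y-\X(j)\bbeh_j)^\top\bSi^{-1}(\y-\X(j)\bbeh_j)/n .
\end{gather*}
The full model provides the unbiased estimator $\btat=(\bbet^\top,\sit^2)^\top$, where $\bbet=\bbeh_\om$ and $\sit^2=n\sih_\om^2/\nu$.

\section{The criterion and its bias}
\label{sec:criteria}

\subsection{Conditional Akaike information under covariate shift}

In terms of the prediction error $\bm e=\yt-\Xt(j)\bbeh_j-\Zt\hat\bb_j$, the risk to be estimated is
$$
\cAI=E[L+\bm e^\top\Rt^{-1}\bm e/\sih_j^2],\qquad L=m\log(2\pi\sih_j^2)+\log|\Rt| .
$$
Put $\W=\Zt\G\Z^\top\bSi^{-1}$ and $\bP_j=\bSi^{-1}\X(j)\M_j^{-1}\X(j)^\top\bSi^{-1}$, and define
\begin{align*}
\A_j&=\Xt(j)-\W\X(j),\qquad \bLa=\Zt\G\Zt^\top+\Rt-\W\bSi\W^\top,\\
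\B&=\Xt(j)\M_j^{-1}\X(j)^\top\bSi^{-1}\X-\Xt+\Zt\G\Z^\top(\bP_\om-\bP_j)\X,\\
\K&=\B^\top\Rt^{-1}\B,\qquad \C=\X^\top(\bP_\om-\bP_j)\X .
\end{align*}
Our bounds involve two known constants,
$$
\ga=\tr[\Rt^{-1}(\bLa+\A_j\M_j^{-1}\A_j^\top)],\qquad \ka=\tr(\K\M_\om^{-1}).
$$
We also use the following functions of $\bta=(\bbe^\top,\si^2)^\top$:
$$
\xi=\frac{\bbe^\top\K\bbe}{\si^2},\qquad
\de=\frac{\bbe^\top\C\bbe}{n\si^2},\qquad
\la=\frac1{1+\de},\qquad
\rho=\min\{1,\de+n^{-1}\}.
$$
Functions of $\bta$ are evaluated at $\bta_*$ unless we indicate otherwise.
For an overspecified model, $\xi=\de=0$ and $\rho=n^{-1}$.
The factor $\rho$ matters only for Theorem \ref{thm:3} and may otherwise be replaced by $1$.

Observe that $\bm e=(\yt-\W\y)-\A_j\bbeh_j$.
The first term is independent of $\y$, and $\bbeh_j$ is independent of $\sih_j^2$.
Hence $\bm e$ is independent of $\sih_j^2$, with mean $-\B\bbe_*$ and covariance matrix $\si_*^2(\bLa+\A_j\M_j^{-1}\A_j^\top)$.
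This gives the exact formula from which KSK also start:
\begin{equation}
\label{eqn:exact}
\cAI=E[L]+\ga h+\xi h,\qquad h=E[\si_*^2/\sih_j^2].
\end{equation}

\subsection{Evaluation and estimation of cAI}

KSK build their criterion from the quantities
\begin{gather*}
R^*=\frac{n\ga}{n-p-2},\qquad R_1=\ga(\la-1),\qquad
R_2=\frac{\ga}{n}\{-2\la^3+(p+4)\la^2-(p+2)\},\\
R_3=\la\xi,\qquad R_4=\frac{\xi}{n}\{-2\la^3+(p+4)\la^2\}.
\end{gather*}
The first theorem explains this choice, although our proof of the main theorem does not use it.

\begin{thm}
\label{thm:1}
For every candidate model,
$$
\cAI=E[L]+R^*+R_1+R_2+R_3+R_4+O(\ga n^{-2}+\ka n^{-1}).
$$
For an overspecified model, $R_1,\dots,R_4$ and the remainder are all zero.
\end{thm}

The criterion is
$$
\widehat{\cAI}=L+R^*+\widehat{R_1}+\widehat{R_2}+\widetilde{R_3}+\widetilde{R_4},
$$
where, with $\hat\la_r=(\sih_\om^2/\sih_j^2)^r\prod_{i=0}^{r-1}\{(k+2i)/(\nu+2i)\}$,
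\begin{align*}
\widehat{R_1}&=\ga\Big\{\hat\la_1-\frac{-2\hat\la_3+(p+2)\hat\la_2-p\hat\la_1}{n}-1\Big\},
&\widetilde{R_3}&=R_3(\btat)-B_1(\btat),\\
\widehat{R_2}&=\frac{\ga}{n}\{-2\hat\la_3+(p+4)\hat\la_2-(p+2)\},
&\widetilde{R_4}&=R_4(\btat),
\end{align*}
and
$$
B_1(\bta)=\frac{\si^2}{2}\tr\Big[\frac{\partial^2R_3(\bta)}{\partial\bbe\,\partial\bbe^\top}\M_\om^{-1}\Big]
+\frac{\si^4}{\nu}\frac{\partial^2R_3(\bta)}{(\partial\si^2)^2}.
$$

We express both the criterion and the risk through the statistics
$$
u=\frac{\bbet^\top\K\bbet}{n\sih_j^2},\qquad v=\frac{\sit^2}{n\sih_j^2},
$$
which satisfy $0\le u\le\ka$ and $0\le v\le1/\nu$; see (\ref{eqn:uv}).
The first lemma is an algebraic computation.

\begin{lem}
\label{lem:alg}
For every $\y$ with $\sit^2>0$,
\begin{align*}
R^*+\widehat{R_1}+\widehat{R_2}&=n\ga(v+2v^2)+O(\ga n^{-2}),\\
\widetilde{R_3}+\widetilde{R_4}&=n\{u(1+4v)-\ka(v-p_\om v^2)\}+O(un^{-1}+\ka n^{-2}).
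\end{align*}
\end{lem}

The second comes from integration by parts.

\begin{lem}
\label{lem:ibp}
For every $\bta_*$,
\begin{align*}
h&=nE[v+2v^2]+O(n^{-2}),\\
\xi h&=nE[u(1+4v)-\ka(v+4v^2)]+O(\ka\rho n^{-1}).
\end{align*}
\end{lem}

Take expectations in Lemma \ref{lem:alg}, insert Lemma \ref{lem:ibp} in (\ref{eqn:exact}), and subtract.
Apart from the remainders, all that survives is $(p_\om+4)\ka nE[v^2]$, which is $O(\ka n^{-1})$ since $v\le1/\nu$.
This proves the main theorem.

\begin{thm}
\label{thm:2}
For every candidate model, overspecified or underspecified, and every $\bta_*$,
$$
E(\widehat{\cAI})=\cAI+O(\ga n^{-2}+\ka n^{-1}).
$$
\end{thm}

In particular, for fixed $p_\om$ the bias is of order $n^{-1}$, uniformly in $\bta_*$, provided that
\begin{equation}
\label{eqn:cond}
\ga/n\ \text{ and }\ \ka\ \text{ remain bounded as } n\to\infty .
\end{equation}
Section \ref{subsec:cond} shows that this condition is implicit in KSK.

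\subsection{The bootstrap criterion}

Let $\btat^\dag$ be the estimator $\btat$ recomputed from a sample drawn from the model with parameter $\btat$, and let $E_\btat$ denote expectation over that sample.\footnote{KSK print the covariance matrix of the bootstrap errors as $\sit^2\I_n$. This equals $\sit^2\R$ in their application, and we read it as $\sit^2\R$ in general.}
KSK obtain $\widehat{\cAI}^\dag$ from $\widehat{\cAI}$ by replacing $\widetilde{R_3}$ and $\widetilde{R_4}$ with
\begin{align*}
\widehat{R_3}&=2R_3(\btat)-E_\btat[R_3(\btat^\dag)]+E_\btat[B_1(\btat^\dag)]-B_1(\btat),\\
\widehat{R_4}&=2R_4(\btat)-E_\btat[R_4(\btat^\dag)].
\end{align*}
Since our bounds hold at every parameter value, they hold at $\btat$, and the bootstrap requires no new expansion.

\begin{thm}
\label{thm:3}
For every candidate model, $E(\widehat{\cAI}^\dag)=\cAI+O(\ga n^{-2}+\ka n^{-1})$.
For an overspecified model,
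$$
E(\widehat{\cAI}^\dag)=\cAI+O(\ka n^{-2}),
$$
whereas
\begin{equation}
\label{eqn:sharp}
E(\widehat{\cAI})=\cAI+(p_\om+4)\ka/n+O(\ka n^{-2}).
\end{equation}
\end{thm}

\subsection{Conditions on the design}
\label{subsec:cond}

The only growth assumption that KSK state is $m=O(n)$, but their argument takes $R_1$ and $R_3$ to be of order $n$ and $B_1(\bta_*)$ to be bounded.
Now $R_1=\ga(\la-1)$, and $B_1=\ka\la+O(R_3/n)$ by (\ref{eqn:B1}).
These orders therefore imply (\ref{eqn:cond}) for an underspecified model in the usual regime, where $\de$ stays away from $0$ and $\infty$.
For an overspecified model, $B_1(\bta_*)=\ka$, and $\ga$ is absent from the last two bounds of Theorem \ref{thm:3}.
Thus Theorems \ref{thm:1}--\ref{thm:3} contain the three theorems of KSK, and they place no restriction on $\de$.

Some condition beyond $m=O(n)$ is unavoidable.
By (\ref{eqn:sharp}), the bias of $\widehat{\cAI}$ for an overspecified model is of order $n^{-1}$ if and only if $\ka$ is bounded.
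For $j\ne\om$, one can make $\ka$ arbitrarily large by enlarging a column of $\Xt$ outside $j$.

\section{Application to small area estimation}
\label{sec:ex}

KSK apply their criterion to the nested error regression model of \citet{BHF88}.
Here $\Z$ is the matrix of area indicators, $\G=\psi\I_q$ and $\R=\I_n$.
Area $i$ has $n_i\ge1$ sampled and $r_i\ge1$ unsampled units, and we put $N_0=\sum_ir_i$.
One predicts either the unsampled responses, with $\Rt=\I_{N_0}$, or their area averages, with $\Rt=\diag(1/r_i)$.
We check (\ref{eqn:cond}) for both targets when $N_0/n$ is bounded, all covariate vectors have length at most $c_1$, and the eigenvalues of $\M_\om/n$ are at least $c_2>0$.

Write $\X(j)=\X\J$, where $\J$ selects columns.
Then $\B=\A_\om(\J\M_j^{-1}\J^\top\M_\om-\I)$, and multiplying out gives
$$
\B\M_\om^{-1}\B^\top+\A_j\M_j^{-1}\A_j^\top=\A_\om\M_\om^{-1}\A_\om^\top .
$$
So $\ka$ and $\ga-\tr(\Rt^{-1}\bLa)$ are both at most $\tr(\Rt^{-1}\A_\om\M_\om^{-1}\A_\om^\top)$.
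Each row of $\A_\om$ is a row of $\Xt$ minus $n_i\psi/(1+n_i\psi)$ times a sample mean of covariates, and $\tr(\Rt^{-1})=N_0$.
The last bound is therefore at most $4c_1^2N_0/(c_2n)$.
Finally, $\tr(\Rt^{-1}\bLa)=m+\sum_ir_i\psi/(1+n_i\psi)\le2N_0$, and (\ref{eqn:cond}) follows.

\section{Discussion}
\label{sec:dis}

We have proved the bias bounds of KSK by comparing their criterion directly with the exact risk.
Their lemmas on the bias of each separate term are neither used nor reproved.
Formula (\ref{eqn:sharp}) shows that $\widehat{\cAI}$ is biased upward, to leading order, for overspecified models with $\ka>0$.
This agrees in sign with the bias that KSK report for the true model in their simulations.

Like the original theorems, our results rely on normality and treat $\G$ and $\R$ as known.
The effect of estimating variance components in these matrices is not covered.

\appendix
\section{Appendix}

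\subsection{Canonical form and two identities}

Let ${\cal V}_j\subseteq{\cal V}_\om$ be the column spaces of $\bSi^{-1/2}\X(j)$ and $\bSi^{-1/2}\X$.
Let the columns of $\bGa_1$ and $\bGa_2$ be orthonormal bases of ${\cal V}_\om\cap{\cal V}_j^\perp$ and ${\cal V}_\om^\perp$, and set
$$
\w_i=\bGa_i^\top\bSi^{-1/2}\y/\si_*,\qquad \F=\bGa_1^\top\bSi^{-1/2}\X .
$$
Then $\C=\F^\top\F$ and $\w_1=\F\bbet/\si_*$.
The stacked vector $\w=(\w_1,\w_2)$ follows $\Nc_k(\bth,\I_k)$, where $\bth=(\F\bbe_*/\si_*,\zero)$ and $\|\bth\|^2=n\de$.
Moreover,
$$
S:=\|\w_2\|^2=\nu\sit^2/\si_*^2\sim\chi^2_\nu,\qquad T:=\|\w\|^2=n\sih_j^2/\si_*^2,\qquad h=E[n/T].
$$

The covariance matrix of $\w_1$ is $\F\M_\om^{-1}\F^\top=\I_d$.
Thus $\F$ has rank $d$, and its kernel consists of the vectors supported on $j$.
The matrix $\B$ annihilates these vectors too.
Hence $\K=\F^\top\bH\F$ for a positive semidefinite $\bH$, and $\tr\,\bH=\tr(\K\M_\om^{-1})=\ka$.
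Every eigenvalue of $\bH$ is at most $\ka$, so, with $t=\|\w_1\|^2/T\in[0,1]$,
\begin{equation}
\label{eqn:uv}
u=\w_1^\top\bH\w_1/T\le\ka t,\qquad v=S/(\nu T)=(1-t)/\nu,\qquad \xi\le\ka n\de .
\end{equation}
If $d=0$, then $\w_1$ is empty and $\ka=t=u=\xi=0$.

We need only the moment bounds
\begin{equation}
\label{eqn:mom}
E[S^{-r}]=O(n^{-r})\quad(r=1,2,3),\qquad E[tS^{-r}]=O(\rho n^{-r})\quad(r=0,1,2).
\end{equation}
The first holds because $E[S^{-r}]=\prod_{i=1}^r(\nu-2i)^{-1}$.
The second follows from it, since $t\le\min\{1,\|\w_1\|^2/S\}$ and $\|\w_1\|^2$ is independent of $S$ with mean $d+n\de$.

Integration by parts against the normal density gives Stein's identity $\theta_iE[g(\w)]=E[(w_i-\partial_i)g(\w)]$.
Applying it twice to $T^{-r}$ shows that, for a symmetric $k\times k$ matrix $\N$ and $r=1,2$,
\begin{equation}
\label{eqn:stein}
\bth^\top\N\bth\,E\Big[\frac1{T^r}\Big]
=E\Big[\frac{\w^\top\N\w}{T^r}\Big(1+\frac{4r}{T}+\frac{4r(r+1)}{T^2}\Big)
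-\frac{\tr\,\N}{T^r}\Big(1+\frac{2r}{T}\Big)\Big].
\end{equation}
To justify this at the origin, use $T+\epsilon$ in place of $T$ and let $\epsilon\downarrow0$; all terms are dominated by a multiple of $1+S^{-3}$.
Similarly, integrating the derivative of $S^{\nu/2}e^{-S/2}g(S)$ over $(0,\infty)$ gives the chi-squared identity
\begin{equation}
\label{eqn:chi}
E[g(S)]=E[(S/\nu)\{g(S)-2g'(S)\}].
\end{equation}
For the three functions $g$ used below, the integrals converge and the boundary terms vanish because $\nu\ge7$.

\subsection{Proof of Lemma \ref{lem:alg}}

The terms in $\hat\la_3$ cancel, leaving
$$
R^*+\widehat{R_1}+\widehat{R_2}
=\ga\Big\{\Big(1+\frac pn\Big)\hat\la_1+\frac{2\hat\la_2}{n}\Big\}
+\ga\Big\{\frac{n}{n-p-2}-1-\frac{p+2}{n}\Big\}.
$$
The second brace is $O(n^{-2})$.
Since $\hat\la_1=(n-p)v$, $\hat\la_2=n^2v^2\{1+O(n^{-1})\}$ and $v\le1/\nu$, the first assertion follows.

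For the second, take an arbitrary $\bta$ and put $\x=\F\bbe$, $D=n\si^2+\|\x\|^2$ and $\ell=\si^2/D=\la/n$.
Then
$$
R_3=n\x^\top\bH\x/D,\qquad R_4=R_3\{(p+4)\ell-2n\ell^2\}.
$$
Because $\F\M_\om^{-1}\F^\top=\I_d$, the trace in $B_1$ is the Laplacian of $R_3$ in $\x$, which equals $\{2n\ka-(2d+8\la)R_3\}/D$.
The second derivative of $R_3$ in $\si^2$ is $2n^2R_3/D^2$.
Therefore
\begin{equation}
\label{eqn:B1}
B_1=n\ka\ell-R_3\{d\ell+4n\ell^2-2n^2\ell^2/\nu\},
\end{equation}
and so
$$
R_3-B_1+R_4=R_3\{1+(p_\om+4)\ell-2p_\om(n/\nu)\ell^2\}-n\ka\ell .
$$
At $\bta=\btat$ we have $D=n\sih_j^2+p_\om\sit^2$, whence $R_3=nu/(1+p_\om v)$ and $\ell=v/(1+p_\om v)$.
Substituting $1/(1+p_\om v)=1-p_\om v+O(n^{-2})$ completes the proof.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:ibp}}

Let $E_1$ denote expectation given $\w_1$, under which $T$ is $S$ plus a constant.
Taking $g=1/T$, $g=1/T^2$ and $g=v/T=S/(\nu T^2)$ in (\ref{eqn:chi}), we obtain
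\begin{align}
E_1[1/T]&=E_1[v+2v/T],\label{eqn:c1}\\
E_1[1/T^2]&=E_1[v/T+4v/T^2],\label{eqn:c2}\\
E_1[v/T]&=E_1[v^2+(4v-2/\nu)v/T].\label{eqn:c3}
\end{align}
As $v\le1/\nu$ and $T\ge S$, the last terms in (\ref{eqn:c2}) and (\ref{eqn:c3}) have expectation $O(n^{-3})$ by (\ref{eqn:mom}).
Hence
\begin{equation}
\label{eqn:T}
E[1/T^2]=E[v^2]+O(n^{-3}),\qquad E[1/T]=E[v+2v^2]+O(n^{-3}),
\end{equation}
which proves the first assertion.

Next, (\ref{eqn:stein}) with $r=1$ and $\N=\diag(\bH,\zero)$ reads
$$
\xi h/n=E[u(1+4/T+8/T^2)]-\ka E[1/T+2/T^2].
$$
By (\ref{eqn:T}), the second expectation is $E[v+4v^2]+O(n^{-3})$.
Multiplying (\ref{eqn:c2}) by $\w_1^\top\bH\w_1$ gives $E[u/T]=E[uv+4uv/T]$.
The first expectation is therefore
$$
E[u(1+4v)]+E[u(16v/T+8/T^2)]=E[u(1+4v)]+O(\ka\rho n^{-2}),
$$
by $u\le\ka t$ and (\ref{eqn:mom}).
Since $\rho\ge n^{-1}$, the second assertion follows.
\hfill$\Box$

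\subsection{Proof of Theorem \ref{thm:1}}

Let $h_r=E[(n/T)^r]$, so that $h_0=1$, $h_1=h$, and $h_r=O(1)$ for $r=1,2,3$.
With $\N=\I_k$ and $\|\bth\|^2+k=n/\la-p$, identity (\ref{eqn:stein}) rearranges to
$$
h_r=\la\Big\{h_{r-1}+\frac{p+4r}{n}h_r-\frac{2r(k-2r-2)}{n^2}h_{r+1}\Big\}\qquad(r=1,2).
$$
Thus $h_1=\la+O(n^{-1})$ and $h_2=\la^2+O(n^{-1})$.
Putting these back into the equation for $r=1$ gives
$$
h=\la+\{-2\la^3+(p+4)\la^2\}/n+O(\la n^{-2}).
$$
Now $R^*=\ga\{1+(p+2)/n+O(n^{-2})\}$, and $\la\xi\le\ka n\de/(1+\de)\le\ka n\rho$ by (\ref{eqn:uv}).
It follows that
\begin{equation}
\label{eqn:R}
\ga h=R^*+R_1+R_2+O(\ga n^{-2}),\qquad \xi h=R_3+R_4+O(\ka\rho n^{-1}),
\end{equation}
and (\ref{eqn:exact}) gives the approximation.
For an overspecified model, $\la=1$, $\xi=0$ and $T\sim\chi_k^2$, so that $R_1=\dots=R_4=0$ and $\ga h=R^*$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:3}}

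Put $c=(p_\om+4)\ka/n$.
By (\ref{eqn:uv}) and (\ref{eqn:mom}), $E[u]=O(\ka\rho)$ and $E[v^2]=n^{-2}\{1+O(\rho)\}$.
Lemmas \ref{lem:alg} and \ref{lem:ibp} then give
\begin{align}
E[R^*+\widehat{R_1}+\widehat{R_2}]-\ga h&=O(\ga n^{-2}),\label{eqn:b12}\\
E[\widetilde{R_3}+\widetilde{R_4}]-\xi h&=c+O(\ka\rho n^{-1}).\label{eqn:b34}
\end{align}
As usual for a bootstrap correction \citep{Hal92}, the definitions amount to subtracting the bias function evaluated at the estimate:
$$
\widehat{R_3}+\widehat{R_4}=\widetilde{R_3}+\widetilde{R_4}-\Delta(\btat),\qquad
\Delta(\bta)=E_\bta[\widetilde{R_3}+\widetilde{R_4}]-R_3(\bta)-R_4(\bta).
$$
By (\ref{eqn:R}) and (\ref{eqn:b34}), $\Delta(\bta)=c+O(\ka\rho(\bta)n^{-1})$ for every $\bta$.
Also, $\de(\btat)=\nu\|\w_1\|^2/(nS)$ has mean $(\de+d/n)\nu/(\nu-2)$, so $E[\rho(\btat)]=O(\rho)$.
The constant $c$ therefore cancels, and
\begin{equation}
\label{eqn:boot}
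E[\widehat{R_3}+\widehat{R_4}]-\xi h=O(\ka\rho n^{-1}).
\end{equation}
Together with (\ref{eqn:exact}) and (\ref{eqn:b12}), this proves the first assertion.

For an overspecified model, $\sih_\om^2/\sih_j^2=S/T$ follows the beta distribution with parameters $\nu/2$ and $d/2$, or equals $1$ if $d=0$.
Hence $E[\hat\la_r]=1$ and $E[\widehat{R_1}]=E[\widehat{R_2}]=0$.
Since $R^*=\ga h$, the left side of (\ref{eqn:b12}) is exactly zero.
The remaining two assertions are now (\ref{eqn:boot}) and (\ref{eqn:b34}) with $\rho=n^{-1}$.
\hfill$\Box$

\end{document}
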